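\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Reg}{\mathbf{Reg}^D_T}

\title{Nonstationary Learning with Compressed Kernels:\\ A Short Proof of the Path-Length Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel method that follows a drifting target must keep discarding data if its memory is to stay small. The main theorem of Bedi, Koppel, Rajawat, and Sadler bounds the price of doing so: their algorithm DynaPOLK has dynamic regret $\cO(1+T\sqrt{\epsilon}+W_T)$, where $\epsilon$ is the compression budget and $W_T$ is the path length of the minimizers.

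We prove this bound by evaluating each loss at one auxiliary point and adding two inequalities. The sum telescopes. The proof needs neither a contraction estimate nor an inequality relating the gradient norm to the loss. It covers the convex and strongly convex cases together, keeps the original step-size ranges and prefactors, and improves $T\sqrt{\epsilon}$ to $T\epsilon$.

The original statement also asserts a little-$o$ rate for strongly convex losses. We show that this assertion is false in general and determine when it holds.
\end{abstract}

\section{Introduction}\label{sec:intro}

When the relation between features and labels drifts, a predictor must be revised as the data arrive. Kernel methods can represent nonlinear relations while keeping the learning problem convex, but every gradient step adds a point to the model \cite{kivinen}. DynaPOLK \cite{bkrs}, which builds on \cite{polk}, therefore follows each step with a compression that moves the function by at most $\epsilon$.

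{\bf Online convex optimization} At time $t$ the learner chooses a function $f_t$ in a Hilbert space $\cH$ and then pays a convex loss $L_t(f_t)$. Under drift, the natural benchmark is the minimizer $f_t^\star$ of the current loss, which leads to the \emph{dynamic regret}
\begin{equation}\label{eq:regret}
\Reg=\sum_{t=1}^T\big[L_t(f_t)-L_t(f_t^\star)\big].
\end{equation}
The main theorem of \cite{bkrs}, Theorem 2 there, bounds \eqref{eq:regret} in terms of $\epsilon$ and the distance $W_T$ traveled by the minimizers. Our purpose is a simpler proof of that theorem.

\begin{table*}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|p{2.1cm}|p{3.5cm}|p{7.1cm}|p{3.1cm}|}
\hline
Reference & Setting & Route to the bound & Regret bound\\ \hline
\cite[Thm.~2(i)]{bkrs} & Convex, compressed steps & Gradient-error bound, descent lemma, self-bounding inequality, square-root inequality & $\cO(1+T\sqrt\epsilon+W_T)$\\
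\cite[Thm.~2(ii)]{bkrs} & Strongly convex, compressed steps & Gradient-error bound, descent lemma, contraction, conversion of distances to losses & $\cO(1+T\sqrt\epsilon+W_T)$\\
\cite[Thm.~1]{bsr} & Quadratic growth, inexact steps & Contraction, summed distance recursion, gradient bound, conversion of distances to losses & $\cO(1+T\epsilon+W_T)$\\
\cite[Thm.~3]{yang} & Convex, exact steps & Distance lemma, self-bounding inequality, absorption of a multiple of the regret & $\cO(1+W_T)$\\
{\bf This work} & Convex or strongly convex, compressed steps & Convexity and smoothness at one point & $\cO(1+T\epsilon+W_T)$\\ \hline
\end{tabular}
\caption{Proofs of path-length bounds for smooth losses and a constant step-size. The error per step is at most $\epsilon$. Boundedness of the iterates is assumed in \cite{yang}, and is proved by induction in \cite{bkrs} and here.}
\label{tab:proofs}
\end{table*}

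\subsection{Related Work and Contributions}

Path-length bounds originate with Zinkevich \cite{zinkevich}. For smooth losses, the proofs we know follow one of two routes; see Table \ref{tab:proofs}. The first shows that a gradient step contracts the distance to the minimizer, sums the resulting recursion, and converts distances back to losses. It is used for exact gradients in \cite{mokhtari}, for inexact ones in \cite{bsr,syed}, and for the strongly convex case of \cite{bkrs}.

The second route expands a squared distance and controls the resulting term $\|\nabla L_t(f_t)\|^2$ by the self-bounding inequality $\|\nabla L_t(f)\|^2\le 2L[L_t(f)-L_t(f_t^\star)]$, where $L$ is the smoothness constant. The shortest instance we know is that of Yang et al.\ \cite{yang}, for exact gradients. The convex case of \cite{bkrs}, following \cite{bsr}, adds a square-root inequality, which produces the term $T\sqrt\epsilon$. With step-size $\eta$, both \cite{yang} and \cite{bkrs} lose a factor $1/(1-\eta L)$.

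The closest precedent for our argument concerns a single, fixed loss. Goujaud, Taylor, and Dieuleveut \cite[Thms.~2.1 and 2.6]{goujaud} combine convexity with a quadratic upper bound at the minimizer. They obtain a convexity inequality strengthened by a squared gradient norm, and a telescoping bound for exact gradient descent. We borrow this pairing of hypotheses.

{\bf Contributions} Our contribution is the point at which the two hypotheses are applied: the \emph{current} iterate minus the \emph{next} tracking error. With this choice no squared gradient norm arises, so none has to be bounded, canceled, or absorbed. Drift and compression enter together as one linear term, so no separate step is needed to change the comparator or to account for the compression. The result (Theorem \ref{thm:main}) contains both $\cO$-bounds of \cite[Thm.~2]{bkrs}. Its linear dependence on $\epsilon$ improves on \cite{bkrs}, although it is known for inexact gradient descent in $\mathbb{R}^n$ \cite{bsr}.

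The little-$o$ clause of \cite[Thm.~2(ii)]{bkrs} is false as stated. Proposition \ref{prop:o} gives a counterexample and a necessary and sufficient condition for the clause to hold. That proposition is not used in the proof of the theorem.

\section{Non-Stationary Learning}\label{sec:problem}

We work in the setting of \cite{bkrs}. Let $\cH\ne\{0\}$ be a reproducing kernel Hilbert space on $\cX\subset\mathbb{R}^p$ with kernel $\kappa$, so that $f(\bx)=\langle f,\kappa(\bx,\cdot)\rangle$. All norms and inner products are those of $\cH$.

{\bf Windowed Losses} Each time $t\ge0$ brings a point $\bx_t\in\cX$ and a scalar loss $\check\ell_t:\mathbb{R}\to\mathbb{R}$. For a window length $H\ge1$ and a regularization parameter $\lambda>0$, set
\begin{equation}\label{eq:loss}
\begin{aligned}
\check L_t(f)&=\sum_{\tau=t-H+1}^{t}\check\ell_\tau(f(\bx_\tau)),\\
L_t(f)&=\check L_t(f)+\frac\lambda2\|f\|^2,
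\end{aligned}
\end{equation}
where terms with $\tau<0$ are omitted. In \cite{bkrs}, $L_t(f)$ is written $L_t(f(\mathbf S_t))$. Under the assumptions of Sec.~\ref{sec:regret}, $L_t$ is continuous and strongly convex, so it has a unique minimizer $f_t^\star$.

{\bf Metric of Non-Stationarity} Drift is measured by the path length
\begin{equation}
W_T=\sum_{t=1}^T\|f_{t+1}^\star-f_t^\star\|.
\end{equation}

\section{Algorithm Definition}\label{sec:algorithm}

{\bf Gradient Step} DynaPOLK starts from $f_0=0$. With step-size $\eta>0$, it first forms
\begin{equation}\label{eq:step}
\begin{aligned}
\tilde f_{t+1}&=f_t-\eta\nabla L_t(f_t)\\
&=(1-\eta\lambda)f_t-\eta\nabla\check L_t(f_t).
\end{aligned}
\end{equation}

{\bf Compression} It then prunes the kernel dictionary by matching pursuit \cite{vincent}. The new iterate $f_{t+1}$ is the orthogonal projection of $\tilde f_{t+1}$ onto the span of the retained kernel functions, and pruning stops before the projection error exceeds $\epsilon$. By construction, therefore,
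\begin{equation}\label{eq:compress}
\|f_{t+1}\|\le\|\tilde f_{t+1}\|,\qquad \|f_{t+1}-\tilde f_{t+1}\|\le\epsilon .
\end{equation}
We use nothing else about the compression.

\section{Regret Under Drift and Compression}\label{sec:regret}

The assumptions are those of \cite{bkrs}, with the same numbering.

\begin{assumption}\label{as:1}
The set $\cX$ is compact, and $X:=\sup_{\bx\in\cX}\sqrt{\kappa(\bx,\bx)}$ is finite.
\end{assumption}
\begin{assumption}\label{as:2}
Every $\check\ell_t$ is $C$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:3}
Every $\check\ell_t$ is convex and differentiable.
\end{assumption}
\begin{assumption}\label{as:4}
Every $\nabla L_t$ is $L$-Lipschitz on $\cH$.
\end{assumption}

In \cite{bkrs}, Assumption \ref{as:4} is imposed on each regularized sample loss with a constant $\tilde L$, and $L=H\tilde L$. The second part of the theorem involves one more constant.

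\begin{assumption}\label{as:5}
There is $\mu>0$ such that $L_t(f)-L_t(f_t^\star)\ge\mu\|f-f_t^\star\|^2$ for all $t$ and all $f\in\cH$.
\end{assumption}

This condition is printed in \cite{bkrs} with an arbitrary function in place of $f_t^\star$. No loss satisfies that version, as exchanging the two functions shows. We have stated the weaker version that is actually used there. Because of the regularizer, it always holds with $\mu=\lambda/2$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:1}--\ref{as:4} hold, let $\{f_t\}$ be generated by DynaPOLK with any budget $\epsilon\ge0$, and put $R=HCX/\lambda$.
\begin{enumerate}[label=(\roman*)]
\item If $\eta\le\min\{1/\lambda,1/L\}$, then
\begin{equation}\label{eq:i}
\Reg\le\frac{2R\,(R+T\epsilon+W_T)}{\eta}.
\end{equation}
\item If Assumption \ref{as:5} holds and $\eta<\min\{1/\lambda,\mu/L^2\}$, then $\rho:=\sqrt{1-2\eta(\mu-\eta L^2)}$ lies in $(0,1)$, and
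\begin{equation}\label{eq:ii}
\Reg\le\frac{2\mu R\,(R+T\epsilon+W_T)}{1-\rho}.
\end{equation}
\end{enumerate}
\end{theorem}

The budgets in \cite[Thm.~2]{bkrs} are $\epsilon=\cO(T^{-\alpha})$ with $\alpha\in(0,1/p]$, so $\epsilon=\cO(\sqrt\epsilon)$. Hence \eqref{eq:i} and \eqref{eq:ii} give the two bounds stated there,
\[
\cO\Big(\frac{1+T\sqrt\epsilon+W_T}{\eta}\Big)\quad\text{and}\quad
\cO\Big(\frac{1+T\sqrt\epsilon+W_T}{1-\rho}\Big).
\]
For fixed $\eta$, these are sublinear in $T$ whenever $W_T$ is.

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
We begin with the usual norm bound of \cite{kivinen}. The gradient $\nabla\check L_t(f)=\sum_\tau\check\ell_\tau'(f(\bx_\tau))\kappa(\bx_\tau,\cdot)$ has norm at most $HCX=\lambda R$, so $\nabla L_t(f_t^\star)=0$ gives $\|f_t^\star\|\le R$. Likewise, \eqref{eq:step} and \eqref{eq:compress} give $\|f_{t+1}\|\le(1-\eta\lambda)\|f_t\|+\eta\lambda R$, so $\|f_t\|\le R$ by induction. Thus the tracking error $e_t:=f_t-f_t^\star$ satisfies $\|e_t\|\le2R$.

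Since $\nabla L_t$ is $L$-Lipschitz and vanishes at $f_t^\star$, integration along a segment gives
\begin{equation}\label{eq:parabola}
L_t(f_t^\star+v)-L_t(f_t^\star)\le\tfrac L2\|v\|^2\qquad(v\in\cH).
\end{equation}

Let $\xi_t:=(f_{t+1}-\tilde f_{t+1})-(f_{t+1}^\star-f_t^\star)$, so that \eqref{eq:step} reads
\begin{equation}\label{eq:error}
\eta\nabla L_t(f_t)=e_t-e_{t+1}+\xi_t .
\end{equation}
Now evaluate $L_t$ at the point
\[
z_t:=f_t-e_{t+1}=f_t^\star+(e_t-e_{t+1}).
\]
Convexity at $f_t$, and \eqref{eq:parabola} with $\eta L\le1$, give respectively
\begin{align*}
\eta\,[L_t(f_t)-L_t(z_t)]&\le\langle e_t-e_{t+1}+\xi_t,\;e_{t+1}\rangle,\\
\eta\,[L_t(z_t)-L_t(f_t^\star)]&\le\tfrac12\|e_t-e_{t+1}\|^2 .
\end{align*}
Adding the two lines yields
\begin{multline}\label{eq:key}
\eta\,[L_t(f_t)-L_t(f_t^\star)]\\
\le\tfrac12\|e_t\|^2-\tfrac12\|e_{t+1}\|^2+\langle\xi_t,e_{t+1}\rangle .
\end{multline}
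The last term is at most $2R(\epsilon+\|f_{t+1}^\star-f_t^\star\|)$. Summing over $t=1,\dots,T$ gives $\eta\,\Reg\le2R^2+2R(T\epsilon+W_T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Inequality \eqref{eq:parabola} does not involve $\eta$, and with Assumption \ref{as:5} it gives $\mu\le L/2$. Hence $\eta<\mu/L^2<1/L$, and part (i) applies. Moreover,
\[
0<(1-\eta\mu)^2\le1-2\eta\mu+2\eta^2L^2=\rho^2<1 .
\]
So $0<1-\rho\le\eta\mu$, that is, $1/\eta\le\mu/(1-\rho)$, and \eqref{eq:ii} follows from \eqref{eq:i}.
\end{proof}

For a fixed loss, no compression, and $\eta=1/L$, we have $\xi_t=0$, and \eqref{eq:key} reduces to the one-step inequality behind \cite[Thm.~2.1]{goujaud}.

{\bf The Little-$o$ Clause} Write $B_T=1+T\sqrt\epsilon+W_T$. Part (ii) of \cite[Thm.~2]{bkrs} goes on to equate $\cO(B_T/(1-\rho))$ with $o(B_T)$. This does not follow, since $1/(1-\rho)>1$. Whether the regret is $o(B_T)$ is decided by the squared path length of \cite{zhang},
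\[
Q_T=\sum_{t=1}^T\|f_{t+1}^\star-f_t^\star\|^2 .
\]
For exact gradients, upper bounds in terms of $Q_T$ are known \cite{zhang,chang}. Here a two-sided bound follows from \eqref{eq:error} and \eqref{eq:key}.

\begin{proposition}\label{prop:o}
Let Assumptions \ref{as:1}--\ref{as:5} hold, and fix $\eta\le\min\{1/\lambda,1/L\}$.
\begin{enumerate}[label=(\alph*)]
\item For every loss sequence,
\begin{align}
\Reg&\le\frac{4R^2}{\eta}+\frac{2\,(Q_T+T\epsilon^2)}{\eta^2\mu},\label{eq:upper}\\
\Reg&\ge\frac{\mu}{12}\big(Q_T-6T\epsilon^2-24R^2\big).\label{eq:lower}
\end{align}
\item Suppose that $\epsilon\to0$ and $B_T\to\infty$ as $T\to\infty$. Then $\Reg=o(B_T)$ if and only if $Q_T=o(B_T)$.
\item For each $\alpha\in(0,1/p]$ there is an instance with $\epsilon=T^{-\alpha}$ and $W_T=o(T)$ that meets the hypotheses of Theorem \ref{thm:main}(ii) and has $\liminf_{T}\Reg/B_T>0$.
\end{enumerate}
\end{proposition}

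The proof is in Appendix \ref{app:o}. For $\epsilon=T^{-\alpha}$ with $\alpha\in(0,1/p]$, part (b) shows that the little-$o$ rate does hold if, for example, $\|f_{t+1}^\star-f_t^\star\|\to0$.

{\bf Parameter Selection} Fix $\eta$ and take $\epsilon=T^{-\alpha}$. The compression term is $T^{1-\alpha/2}$ in \cite{bkrs} and $T^{1-\alpha}$ in Theorem \ref{thm:main}. Since $Q_T\le2RW_T$, inequality \eqref{eq:upper} gives
\[
\Reg=\cO\big(1+T^{1-2\alpha}+W_T\big),
\]
at the cost of a worse dependence on $\eta$. The algorithm is unchanged, so these improvements require no additional memory.

\section{Conclusion}

The path-length guarantee for DynaPOLK follows from convexity and smoothness applied at the single point $f_t-e_{t+1}$, together with a bound on the norm of the iterates. The strongly convex bound is a consequence of the convex one. Its little-$o$ strengthening requires a further condition on the squared path length. Because the compression enters only through \eqref{eq:compress}, the same proof applies to any compression rule with those two properties.

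\appendices
\section{Proof of Proposition \ref{prop:o}}\label{app:o}

Write $w_t=\|f_{t+1}^\star-f_t^\star\|$. The definition of $\xi_t$ gives $\big|\,\|\xi_t\|-w_t\big|\le\epsilon$. Assumption \ref{as:5} gives
\begin{equation}\label{eq:growth}
\mu\sum_{t=1}^T\|e_t\|^2\le\Reg .
\end{equation}
Recall also that $\|e_t\|\le2R$ and $\eta\mu\le\eta L/2<1$.

(a) In \eqref{eq:key}, use
\[
\langle\xi_t,e_{t+1}\rangle\le\frac{\eta\mu}{2}\|e_{t+1}\|^2+\frac{w_t^2+\epsilon^2}{\eta\mu}
\]
and sum over $t$. The total coefficient of $\|e_{T+1}\|^2$ is negative, so \eqref{eq:growth} yields
\[
\eta\,\Reg\le2R^2+\frac\eta2\,\Reg+\frac{Q_T+T\epsilon^2}{\eta\mu},
\]
which is \eqref{eq:upper}.

For the lower bound, $\eta\|\nabla L_t(f_t)\|\le\eta L\|e_t\|\le\|e_t\|$, so \eqref{eq:error} gives $w_t\le\epsilon+2\|e_t\|+\|e_{t+1}\|$. By the Cauchy--Schwarz inequality,
\[
w_t^2\le6\big(\epsilon^2+\|e_t\|^2+\|e_{t+1}\|^2\big).
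\]
Summing and using \eqref{eq:growth} gives $Q_T\le6T\epsilon^2+12\,\Reg/\mu+24R^2$, which is \eqref{eq:lower}.

(b) The hypotheses imply $1+T\epsilon^2=o(B_T)$, so the claim follows from (a).

(c) Take $H=\lambda=1$, $\eta=1/4$, a Gaussian kernel on $[0,1]^p$, and $\bx_t=\bx$ for all $t$. Then $k=\kappa(\bx,\cdot)$ has norm $1$. Put
\[
\beta=1-\alpha/2,\qquad s_t=(-1)^{\lfloor t^\beta\rfloor},\qquad \check\ell_t(y)=-s_ty .
\]
Then $L_t(f)=\frac12\|f-s_tk\|^2-\frac12$ and $f_t^\star=s_tk$. The assumptions hold with $C=X=L=1$ and $\mu=1/2$, and $\eta<\min\{1/\lambda,\mu/L^2\}$.

Since $0<\beta<1$, the integer $\lfloor t^\beta\rfloor$ increases by at most one per step. So $s_1,\dots,s_{T+1}$ has exactly $N=\lfloor(T+1)^\beta\rfloor-1$ sign changes, and
\[
W_T=2N,\qquad Q_T=4N,\qquad T\sqrt\epsilon=T^\beta .
\]
Thus $W_T=o(T)$ and $Q_T/B_T\to4/3$. By \eqref{eq:lower}, $\liminf_T\Reg/B_T\ge1/18$. \hfill$\square$

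\begin{thebibliography}{99}

\bibitem{kivinen} J.~Kivinen, A.~J. Smola, and R.~C. Williamson, ``Online learning with kernels,'' \emph{IEEE Trans. Signal Process.}, vol.~52, no.~8, 2004.

\bibitem{bkrs} A.~S. Bedi, A.~Koppel, K.~Rajawat, and B.~M. Sadler, ``Nonstationary nonparametric online learning: Balancing dynamic regret and model parsimony,'' arXiv:1909.05442, 2019.

\bibitem{polk} A.~Koppel, G.~Warnell, E.~Stump, and A.~Ribeiro, ``Parsimonious online learning with kernels via sparse projections in function space,'' \emph{J. Mach. Learn. Res.}, vol.~20, pp.~1--44, 2019.

\bibitem{bsr} A.~S. Bedi, P.~Sarma, and K.~Rajawat, ``Tracking moving agents via inexact online gradient descent algorithm,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~12, no.~1, 2018. arXiv:1710.05133.

\bibitem{yang} T.~Yang, L.~Zhang, R.~Jin, and J.~Yi, ``Tracking slowly moving clairvoyant: Optimal dynamic regret of online learning with true and noisy gradient,'' in \emph{Proc. ICML}, 2016. arXiv:1605.04638.

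\bibitem{zinkevich} M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.

\bibitem{mokhtari} A.~Mokhtari, S.~Shahrampour, A.~Jadbabaie, and A.~Ribeiro, ``Online optimization in dynamic environments: Improved regret rates for strongly convex problems,'' in \emph{Proc. IEEE CDC}, 2016. arXiv:1603.04954.

\bibitem{syed} U.~Syed, E.~Dall'Anese, and B.~Hu, ``Bounds for the tracking error and dynamic regret of inexact online optimization methods: A general analysis via sequential semidefinite programs,'' arXiv:2303.00937, 2023.

\bibitem{goujaud} B.~Goujaud, A.~Taylor, and A.~Dieuleveut, ``Optimal first-order methods for convex functions with a quadratic upper bound,'' arXiv:2205.15033, 2022.

\bibitem{vincent} P.~Vincent and Y.~Bengio, ``Kernel matching pursuit,'' \emph{Machine Learning}, vol.~48, 2002.

\bibitem{zhang} L.~Zhang, T.~Yang, J.~Yi, R.~Jin, and Z.-H. Zhou, ``Improved dynamic regret for non-degenerate functions,'' in \emph{Proc. NeurIPS}, 2017.

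\bibitem{chang} T.-J. Chang and S.~Shahrampour, ``Unconstrained online optimization: Dynamic regret analysis of strongly convex and smooth problems,'' arXiv:2006.03912, 2020.

\end{thebibliography}
\end{document}
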